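# A Sharp Penalty Threshold for Model Averaging with Estimated Functional Principal Component Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much smoothing cross-validation model averaging needs in partial linear functional additive models when concurvity is not excluded. We consider fixed numbers of candidates, scores and folds, a bounded regression function, bounded scalar covariates, linear terms that are not collinear, and root-$n$ consistent scores. Let $\tau_n$ be the smoothing parameter, and let $\eta_n/n$ be the risk of the best average of population fits on the true scores. Suppose that $\eta_n$ dominates the degrees of freedom and that the penalty is rescaled to the size of the training folds. We prove asymptotic optimality when $\tau_n^2\eta_n/n\to\infty$. An example with Gaussian curves and $o(n^{1/3})$ knots shows that this condition cannot be weakened. For bounded $\tau_n$, the example contradicts the optimality theorem of Liu and Zhang as stated. In a second example, with sinusoids of random phase, choosing $\tau_n$ by maximum likelihood makes every average worse than the true-score benchmark by an arbitrarily large factor.

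## 1 Introduction

Regression on a random curve usually begins by replacing the curve with its functional principal component (FPC) scores (Ramsay and Silverman 2005). The scores have to be estimated. The leading ones have errors of order $n^{-1/2}$, which is smaller than nonparametric estimation error, and so these errors are commonly expected to be harmless.

Several results on additive models support this expectation. Müller and Yao (2008) treated independent scores. Zhu et al. (2014) and Wong et al. (2019) derived rates for penalized estimators in correctly specified models. Han et al. (2018) and Jeon and Van Bever (2022) developed smooth backfitting for imperfectly observed predictors, including estimated scores.

A separate literature concerns optimal model averaging, where the candidates are misspecified. Following Hansen (2007), Peng et al. (2023) and Cui and Yang (2026) studied the oracle risk of least squares averaging and how to approach it. Zhang and Liu (2023) and Wan et al. (2025) proved optimality of cross-validation weights for general candidates, assuming that each estimator converges to a deterministic pseudo-true value. With estimated FPC scores, Liu et al. (2026) analysed a Mallows criterion. Liu and Zhang (2021), hereafter LZ, averaged penalized additive splines by $Q$-fold cross-validation. Their Theorem 1 asserts optimality under conditions that include $\eta_n\gg n^{1/2}J_n$, where $J_n$ is the number of knots. It restricts neither the smoothing parameter nor concurvity, that is, additive relations among the regressors (Buja et al. 1989).

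We ask how far a theorem of this generality can go. An additive relation among the true regressors holds only up to order $n^{-1/2}$ among the estimated ones. The fit can multiply the discrepancy by $n^{1/2}$ and use it as a new, random regressor. Only the penalty opposes this. The underlying discontinuity of projections at a change of rank is classical (Stewart 1977), and it also arises with redundant estimated factors in panel models (Karabiyik et al. 2017). To our knowledge, its effect on model averaging has not been determined.

Our contributions are as follows. First, under Conditions 1–3 below we prove optimality for $\eta_n\gg n/\tau_n^2+D_n$, where $D_n\le J_n$ bounds the order of the degrees of freedom. Nonlinear concurvity is unrestricted. The statement is for a penalty rescaled within folds, and one further term is needed otherwise. Second, we show that the term $n/\tau_n^2$ is sharp wherever it dominates $D_n$, provided that $J_n\to\infty$ and $J_n^3=o(n)$. We find the limit laws of the regret at and below the threshold, and we obtain a counterexample to Theorem 1 of LZ. Third, we give an example in which standard data-driven smoothing parameters cause an arbitrarily large loss of efficiency, although each scalar covariate is orthogonal to all additive functions of the scores.

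Section 2 describes the procedure and states the optimality theorem. Section 3 presents the examples, and Section 4 concludes. All proofs are in the supplementary information.

## 2 Methodology

### 2.1 Model framework

Write $U=\mathbb EU+\sum_k\lambda_k^{1/2}z_k\psi_k$ for the Karhunen–Loève expansion of the curve. Put $\xi_k=\Phi(z_k)$, where $\Phi$ is the standard normal distribution function. The model is
$$
Y_i=\mu_i+\varepsilon_i,\qquad \mu_i=\mathbf X_i^T\boldsymbol\beta+\sum_kf_k(\xi_{ik}),\qquad i=1,\dots,n. \tag{1}
$$
The pairs $(\mathbf X_i,U_i)$ are i.i.d., with a law that may depend on $n$. For fully observed curves the estimated scores are
$$
\widehat\xi_{ik}=\Phi(\widehat z_{ik}),\qquad \widehat z_{ik}=\widehat\lambda_k^{-1/2}\langle U_i-\bar U,\widehat\psi_k\rangle, \tag{2}
$$
where $(\widehat\lambda_k,\widehat\psi_k)$ are the sample eigenpairs and $\langle\widehat\psi_k,\psi_k\rangle\ge0$.

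The $m$-th of $M$ candidates consists of the functions
$$
g=\beta_0+\mathbf X_{(m)}^T\boldsymbol\beta_{(m)}+\sum_{k\in\mathcal K_m}f_k(\xi_k),\qquad \operatorname{pen}(g)=\sum_{k\in\mathcal K_m}\int_0^1(f_k'')^2 .
$$
Here $\mathbf X_{(m)}$ is a subvector of $\mathbf X$ and $\mathcal K_m\subset\{1,\dots,\bar q\}$. Each $f_k$ lies in the space $\mathcal S_n$ of cubic splines with $J_n\ge1$ equally spaced interior knots. The numbers $M$, $\bar q$ and $\dim\mathbf X$ are fixed.

For an index set $I$, let $\mathbb P_I$ be the average over $I$, with inner product $\langle\cdot,\cdot\rangle_I$ and norm $\|\cdot\|_I$. The subscript $n$ refers to the full sample. The fit from $I$ minimizes
$$
\|Y-g\|_I^2+c_I\rho\operatorname{pen}(g),\qquad \rho=\tau_n/n, \tag{3}
$$
with $g$ evaluated at the estimated scores. For the full sample $c_I=1$, and the fitted vector is denoted by $\widehat\mu_m$. Thus $\tau_n$ is on the scale of the residual sum of squares, as in LZ.

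### 2.2 Model averaging by cross-validation criterion

Fix $Q\ge2$ and a partition into $Q$ equal folds. The scores are estimated once from the whole sample. On the training sets we take $c_I=\bar c$, with one of two values:

- the *rescaled* penalty has $\bar c=1$;
- the *unscaled* penalty, used by LZ, has $\bar c=Q/(Q-1)$.

Let $\check\mu_m$ be the vector of out-of-fold predictions. For $\omega$ in the unit simplex $\mathcal W$, write $\widehat\mu(\omega)=\sum_m\omega_m\widehat\mu_m$, and use the same notation for other averages. The weight vector $\widehat\omega$ minimizes $CV(\omega)=\|Y-\check\mu(\omega)\|_n^2$ over $\mathcal W$. Define
$$
L(\omega)=\|\mu-\widehat\mu(\omega)\|_n^2,\qquad \overline R(\omega)=\mathbb EL(\omega),\qquad r(\omega)=\overline R(\omega)+\mathbb E\|\varepsilon\|_n^2 .
$$
The conclusion of Theorem 1 of LZ is
$$
r(\widehat\omega)\big/\inf_{\mathcal W}r\to1\quad\text{in probability.} \tag{4}
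$$

### 2.3 Asymptotic optimality

Let $g_m^*$ minimize $\mathbb E(\mu-g)^2+\rho\operatorname{pen}(g)$ over candidate $m$, using the true scores. Set
$$
e_m=\mu-g_m^*,\qquad R^*(\omega)=\mathbb E\,e(\omega)^2,\qquad \eta_n=n\inf_{\mathcal W}R^*,\qquad D_n=\min\{J_n,(n/\tau_n)^{1/4}\}.
$$
These $R^*$ and $\eta_n$ are population versions of the quantities so named by LZ. Throughout, $C$ denotes constants that do not depend on $n$.

**Condition 1.** The scores $\widehat\xi_{ik}\in[0,1]$ are functions of the covariate data $\mathcal X$, which consist of the $(\mathbf X_i,U_i)$ and any measurement errors on the curves. The sum $\Delta_n=\sum_{i\le n}\sum_{k\le\bar q}(\widehat\xi_{ik}-\xi_{ik})^2$ satisfies $\mathbb E\Delta_n\le C$.

Condition 1 is root-$n$ consistency in mean square. Lemma 1 verifies it for (2) under a fourth moment and distinct leading eigenvalues.

**Condition 2.**

(a) Given $\mathcal X$, the $\varepsilon_i$ are independent and centred, with variances at most $C$.

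(b) $|\mu|\le C$ and $\|\mathbf X\|\le C$.

(c) For each $m$, the vector $v=(1,\mathbf X_{(m)},(\xi_k)_{k\in\mathcal K_m})$ satisfies $\lambda_{\min}(\mathbb Evv^T)\ge1/C$.

Parts (a) and (b) correspond to Condition 3 of LZ. Part (c) concerns only the unpenalized linear terms. The scores need not have a density, and the spline design may be singular.

**Condition 3.** $1\le\tau_n\le n$ and $\gamma_n\to0$, where
$$
\gamma_n=\frac1{\tau_n}\Big(\frac n{\eta_n}\Big)^{1/2}+\frac{D_n}{\eta_n}+(\bar c-1)\frac{\tau_n\max_m\operatorname{pen}(g_m^*)}{\eta_n}.
$$

For the rescaled penalty, Condition 3 says that $\eta_n\gg n/\tau_n^2+D_n$. The familiar order $\tau_n\asymp n^{1/5}$ then requires only $\eta_n\gg n^{3/5}$, whatever the number of knots. For comparison, LZ require $\eta_n\gg n^{3/4}\log n$ with their suggested $J_n=n^{1/4}\log n$.

**Theorem 1.** *Suppose Conditions 1–3 hold. Then $L(\omega)$, $\overline R(\omega)$ and $CV(\omega)-\|\varepsilon\|_n^2$ all equal $R^*(\omega)\{1+O_p(\gamma_n^{1/2})\}$, uniformly over $\mathcal W$. In particular,*
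$$
\overline R(\widehat\omega)\big/\inf_{\mathcal W}\overline R\to1\qquad\text{and}\qquad nL(\widehat\omega)/\eta_n\to1 \tag{5}
$$
*in probability, and (4) holds.*

The threshold $n/\tau_n^2$ comes from averaging. Suppose that each $g_m^*$ has zero penalty and a residual of norm about $a$. Estimating the scores can move a fit by $a\tau_n^{-1/2}$, which is negligible for that candidate as soon as $\tau_n\to\infty$. In an average, however, the residuals can cancel down to norm $a^2$, while the perturbations need not cancel. The two orders meet when $\eta_n/n\asymp a^4\asymp\tau_n^{-2}$.

## 3 Lower bounds

In both designs the scores are given by (2). The variables $T$ and $W$ are uniform on $\{-1,1\}$, and $\varepsilon\sim N(0,\sigma^2)$ with $\sigma>0$. The four variables $T,W,\varepsilon,U$ are independent.

**Design 1.** The curve $U$ is a centred Gaussian process with $\lambda_k=k^{-3/2}$, as in the first simulation design of LZ. Let $V=\operatorname{sgn}(z_2)$. For $a\in(0,1]$ and $\delta\in[0,1]$, put
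$$
X_1=T+aV,\qquad X_2=T-aV,\qquad X_3=\xi_1^2+\delta W,\qquad X_4=T-aV+aW.
$$
The mean is $\mu=T=(X_1+X_2)/2$, so (1) holds with every $f_k=0$. The three candidates use the regressors
$$
\{X_1,X_3,\xi_1\},\qquad\{X_2,\xi_1\},\qquad\{X_4,\xi_1\}.
$$
Conditions 1 and 2 hold uniformly in $a$ and $\delta$.

To describe the limits, let $G_k\sim N\big(0,\lambda_k^2/(\lambda_1-\lambda_k)^2\big)$, $k\ge2$, be independent. With $\chi=2\Phi\Phi'$, define
$$
A=\frac{G_2}{\sqrt2\,\pi},\qquad B=\mathbb E\chi(z_1)^2\sum_{k\ge2}G_k^2,\qquad K=B-\frac{A^2}2,\qquad \Lambda(x)=\frac12-\frac{A^2(K+8x)}{4(K+4x)^2}.
$$
Write $A_+$ and $A_-$ for the positive and negative parts of $A$.

**Theorem 2.** *In Design 1, let $J_n\to\infty$, $J_n^3=o(n)$ and $0<\tau_n=o(n)$. Either value of $\bar c$ is allowed.*

*(a) Suppose $\tau_n\to\tau_0\in[0,\infty)$. Take $a=1$, $\delta=0$ and the first two candidates, so that $\eta_n=n/4$. Then*
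$$
\widehat\omega_1\xrightarrow{d}\{1+2\Lambda(\bar c\tau_0)\}^{-1},
$$
*and $r(\widehat\omega)/\inf_{\mathcal W}r$ converges in distribution to a limit that exceeds 1 almost surely. If the penalty is unscaled and $\tau_0>0$, then $L(\widehat\omega)/\inf_{\mathcal W}L$ also has such a limit.*

*(b) Suppose $\tau_n\to\infty$. Prescribe any sequence $\eta_n$ such that $\eta_n/D_n\to\infty$ and $\tau_n^2\eta_n/n$ has a finite limit. Take all three candidates, with*
$$
a^2/(1+a^2)=(\eta_n/n)^{1/2},\qquad \delta=2(\tau_n/n)^{1/2},
$$
*and put $s_n^2=a^2/\tau_n$. Then $n\inf_{\mathcal W}R^*=\eta_n$, both $\eta_n/n$ and $\inf_{\mathcal W}\overline R$ are $O(s_n^2)$, and*
$$
\frac{\inf_{\mathcal W}L-\eta_n/n}{s_n^2}\xrightarrow{d}\frac{A_+^2}{64},\qquad
\frac{\overline R(\widehat\omega)-\inf_{\mathcal W}\overline R}{s_n^2}\xrightarrow{d}\frac{A_-^2}{16(1+\bar c)^2}.
$$
*Hence both conclusions in (5) fail.*

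In part (b), the second and third terms of $\gamma_n$ tend to zero, so the first term alone is responsible. Since the first limit concerns $\inf_{\mathcal W}L$, no other rule for choosing the weights can attain the benchmark $\eta_n/n$.

**Remark 1.** With $J_n\asymp n^{1/6}$, the law in part (a) satisfies Conditions 1–4 of LZ. It also satisfies their assumption that the true-score estimators converge to bounded limits, as verified in Section S3. Their Theorem 1 therefore needs an additional hypothesis. Full observation of the curves is not essential here. The proof applies to any $\mathcal X$-measurable scores whose sum of squared differences from (2) tends to zero in mean.

For a fixed law we obtain a necessary and sufficient condition.

**Corollary 1.** *Let $J_n\to\infty$, $J_n^3=o(n)$ and $0<\tau_n=o(n)$, with scores (2) and either value of $\bar c$. Then (4) holds for every fixed law and candidate list satisfying Conditions 1–2 and $\liminf\eta_n/n>0$ if and only if $\tau_n\to\infty$.*

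One might hope to avoid the failure by requiring the scalar covariates to be far from additive in the scores, or by letting the data choose $\tau_n$. The next design shows that the true-score benchmark can be missed even with both precautions.

**Design 2.** Let $U(t)=\cos(t-\Theta)$ for $t\in[-1,1]$, with $\Theta$ uniform on $[0,2\pi]$. There are two nonzero eigenvalues, which are distinct, and $(z_1,z_2)=\sqrt2(\cos\Theta,\sin\Theta)$. Let $V=\sqrt2\sin2\Theta$, so that $\mathbb E(V\mid\xi_1)=\mathbb E(V\mid\xi_2)=0$. For a fixed $a\in(0,1]$, put
$$
X_1=T+a(V+W),\qquad X_2=T-a(V+W),\qquad \mu=T.
$$
The two candidates use $\{X_1,\xi_1,\xi_2\}$ and $\{X_2\}$. Conditions 1 and 2 hold.

For the first candidate, let $\mathbf H_\tau$ be the hat matrix and $\mathrm{RSS}(\tau)=\|Y-\mathbf H_\tau Y\|_n^2$. Let $\mathrm{PRSS}(\tau)$ be the minimum of (3), and let $\mathbf K$ be the $n\times n$ Gram matrix of the penalized features defined in Section S1. Generalized cross-validation (GCV) and Gaussian maximum likelihood (ML; see Wood 2017) minimize, respectively,
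$$
\log\mathrm{RSS}(\tau)-2\log(1-n^{-1}\operatorname{tr}\mathbf H_\tau),\qquad
\log\mathrm{PRSS}(\tau)+n^{-1}\log\det(\mathbf I+\mathbf K/\tau). \tag{6}
$$
LZ use ML in their simulations.

**Theorem 3.** *In Design 2, let $n^{1/8}\ll J_n\ll n/\log n$.*

*(a) If $\tau_n\to\infty$ and $\tau_n\le n$, then $nL(\widehat\omega)/\eta_n\to1$ in probability.*

*(b) Suppose $\tau_n\to0$, or $\tau_n$ minimizes either criterion in (6) over a set containing $1/n$. Then*
$$
n\inf_{\mathcal W}L\big/\eta_n\ge\frac1{20a^2}-o_p(1).
$$

*(c) With the same curves, let instead $Y=\beta V+\varepsilon$, and fit the correctly specified candidate $\{V,\xi_1,\xi_2\}$ without penalty. Suppose also that $J_n\gg n^{1/4}$. The conditional variance of the estimator of $\beta$ is $O_p(1/n)$ with the true scores, and tends to infinity in probability with the estimated scores.*

In this design $\eta_n$ does not depend on $\tau_n$. In part (b) the first candidate actually improves on its population fit, because the estimated scores allow it to reproduce the interaction $V$. The improvement destroys the cancellation between the two residuals. In part (c), an unidentified coefficient is assigned infinite variance, and the choice $J_n=n^{1/4}\log n$ is covered. The sensitivity of additive functions on an ellipse to a rotation of the axes is known from the Dirichlet problem for the wave equation (John 1941).

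## 4 Conclusion and discussion

Without a restriction on concurvity, root-$n$ consistency of the scores does not ensure that penalized additive fits behave as they would on the true scores. Under Conditions 1 and 2, and when the other two terms of $\gamma_n$ are negligible, model averaging is protected by $\tau_n^2\eta_n/n\to\infty$. Design 1 shows that this order is sharp.

Our lower bounds concern averages of the fits (3), and they are not minimax bounds over all predictors. We have not shown that the other two terms of $\gamma_n$ are necessary. Two extensions seem worthwhile. One is to find the threshold for sparsely observed curves, where $\Delta_n$ diverges. The other is to construct a data-driven smoothing parameter that targets the risk of the average.

## Supplementary information

### S1 Preliminary lemmas

**Lemma 1.** *If $U$ has a fixed law with $\mathbb E\|U\|^4<\infty$ and $\lambda_1>\dots>\lambda_{\bar q+1}$, then the scores (2) satisfy Condition 1.*

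*Proof.* Bounds of this kind are standard; see Wong et al. (2019). Let $\mathcal C$ and $\widehat{\mathcal C}$ be the population and sample covariance operators. Put $\epsilon=\|\widehat{\mathcal C}-\mathcal C\|_{HS}+\|\bar U-\mathbb EU\|$, so that $\mathbb E\epsilon^2\le C/n$.

If $\epsilon$ is below a small constant, the Weyl and Davis–Kahan inequalities give $\|\widehat\lambda_k^{-1/2}\widehat\psi_k-\lambda_k^{-1/2}\psi_k\|\le C\epsilon$ for $k\le\bar q$. Since $\|\widehat{\mathcal C}\|\le C$, we get $\|\widehat z_k-z_k\|_n^2\le C\epsilon^2$. Otherwise we use $\Delta_n\le\bar qn$. In both cases $\Delta_n\le Cn\epsilon^2$. ∎

Fix a candidate and drop the index $m$. Write
$$
g=\alpha^Tv+\sum_kF_k(\xi_k),\qquad F_k(x)=\int_0^1(x-t)_+h_k(t)\,dt,\qquad h_k\in\mathcal S_n''=\{f'':f\in\mathcal S_n\}.
$$
Give $\theta=(\alpha,h)$ the squared norm $\|\alpha\|^2+\sum_k\|h_k\|_2^2$, and use orthonormal coordinates. Then $g=\theta^T\phi$ and $\operatorname{pen}(g)=\theta^TP\theta$, where $P$ is the projection onto $h$.

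The feature vector $\phi$ consists of $v$ and the *penalized features*, which are the projections of $(\xi_k-\cdot)_+$ onto $\mathcal S_n''$. Let $\widehat\phi_i$ be its value at the estimated scores. We have
$$
\|\phi\|\le C,\qquad \sum_i\|\widehat\phi_i-\phi_i\|^2\le2\Delta_n .
$$

The next lemma uses the partition idea of Birman and Solomyak (1967).

**Lemma 2.** *Let $\nu$ be any measure of mass $p\le1$ on the range of the regressors, and let $\Sigma_\nu=\int\phi\phi^Td\nu$. If $\rho>0$ and $\Gamma\succeq\Sigma_\nu+\rho P$ is invertible, then*
$$
\operatorname{tr}(\Gamma^{-1}\Sigma_\nu)\le C\min\{J_n,\ 1+(p/\rho)^{1/4}\}.
$$

*Proof.* The matrix $\Gamma^{-1/2}\Sigma_\nu\Gamma^{-1/2}$ has at most $CJ_n$ eigenvalues, all in $[0,1]$.

Fix an integer $N\ge1$. For each $k$, cut $[0,1]$ at the points $j/N$ and at the $j/N$-quantiles of $\xi_k$ under $\nu/p$. Each resulting open interval has length at most $1/N$ and mass at most $p/N$. Consider the subspace on which $\alpha=0$ and each $F_k$ vanishes at its cut points. Its codimension is at most $CN$.

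On this subspace, Rolle's theorem and the Cauchy–Schwarz inequality give $\sup_{\mathcal I}F_k^2\le N^{-3}\int_{\mathcal I}h_k^2$ for each interval $\mathcal I$. Hence $\theta^T\Sigma_\nu\theta\le CpN^{-4}\theta^TP\theta$. By the Courant–Fischer theorem, the $j$-th largest eigenvalue is at most $\min\{1,Cp/(\rho j^4)\}$ for $j>C$. Summing over $j$ proves the lemma. ∎

The proof of Lemma 3 uses the whitening familiar from ridge regression (Caponnetto and De Vito 2007; Hsu et al. 2014). Define
$$
b_m=\mathbb Ee_m^2+\rho\operatorname{pen}(g_m^*),\qquad \pi_m=\frac{b_m}{\tau_n}+\frac{D_n}n+(\bar c-1)\rho\operatorname{pen}(g_m^*).
$$

**Lemma 3.** *Suppose Conditions 1 and 2 hold and $1\le\tau_n\le n$. Then $b_m=\mathbb E(\mu e_m)$ and $\|e_m\|_\infty^2\le Cn\pi_m$. Moreover, there is an $\mathcal X$-measurable event $\mathcal E$ with $\Pr(\mathcal E^c)\le C/\tau_n$ such that*
$$
\mathbb E\|\widehat\mu_m-g_m^*\|_n^2+\mathbb E\big(1_{\mathcal E}\|\check\mu_m-g_m^*\|_n^2\big)\le C\pi_m .
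$$

*Proof.* We drop the index $m$ and write $\tau=\tau_n$.

*Step 1: population bounds.* Let $\Gamma=\mathbb E\phi\phi^T+\rho P$. Condition 2(c) gives $\|\theta\|^2\le C\{\mathbb E(\theta^T\phi)^2+\theta^TP\theta\}$, so $\|\Gamma^{-1}\|\le C/\rho$.

The normal equation $\mathbb E(\phi e)=\rho P\theta^*$ gives $b=\mathbb E(\mu e)$. Comparison with $g=0$ gives $b\le C$. Therefore
$$
\|\theta^*\|^2+\|e\|_\infty^2\le C(1+b/\rho),
$$
which proves the bound on $\|e\|_\infty$. For $t_i=(\widehat\phi_i-\phi_i)^T\theta^*$, it also yields
$$
\mathbb E\|t\|_n^2\le C(1/n+b/\tau). \tag{7}
$$
Further, $\operatorname{var}\|e\|_n^2\le\|e\|_\infty^2b/n\le C(b/n+b^2/\tau)$. Let $\zeta$ be any random variable in $[0,1]$ with $\mathbb E\zeta\le C/\tau$. Then
$$
\mathbb E(\zeta\|e\|_n^2)\le b\,\mathbb E\zeta+(\mathbb E\zeta\cdot\operatorname{var}\|e\|_n^2)^{1/2}\le C(1/n+b/\tau). \tag{8}
$$

*Step 2: the Gram matrix.* Put $u=\Gamma^{-1/2}\phi$, $\widehat u=\Gamma^{-1/2}\widehat\phi$ and $\ell=\|u\|^2$. Then $\ell\le C/\rho$, and $\mathbb E\ell\le CD_n$ by Lemma 2. On every union of folds, $\mathbb P_I\|\widehat u-u\|^2\le C\Delta_n/\tau$.

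Let $p_x=\Pr(\ell>x)$. Apply Lemma 2 to the law of the regressors restricted to $\{\ell>x\}$. This gives $xp_x\le C\{1+(p_x/\rho)^{1/4}\}$, and hence $xp_x\le C\{1+(\rho x)^{-1/3}\}$. Thus
$$
\mathbb E\ell^2=\int_0^{C/\rho}2xp_x\,dx\le C/\rho,\qquad \mathbb E\|\mathbb P_Iuu^T-\mathbb Euu^T\|_{HS}^2\le C/\tau .
$$
Let $\mathcal E$ be the event that, for every fold $I$ and every candidate,
$$
\|\mathbb P_Iuu^T-\mathbb Euu^T\|\le1/4,\qquad \mathbb P_I\|\widehat u-u\|^2\le1/8 .
$$
Markov's inequality gives $\Pr(\mathcal E^c)\le C/\tau$. Recall that $\mathbb Euu^T+\rho\Gamma^{-1/2}P\Gamma^{-1/2}=\mathbf I$. Using $x^2/2-y^2\le(x+y)^2\le2x^2+2y^2$, we find that on $\mathcal E$, for every union of folds,
$$
\mathbb P_I\widehat u\widehat u^T\preceq3\mathbf I,\qquad \mathbf G_I:=\mathbb P_I\widehat u\widehat u^T+c_I\rho\,\Gamma^{-1/2}P\Gamma^{-1/2}\succeq\tfrac14\mathbf I. \tag{9}
$$

*Step 3: the error on $\mathcal E$.* Let $I$ be a training set or the full sample. The normal equations give
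$$
\begin{aligned}
\mathbf G_I\Gamma^{1/2}(\widehat\theta_I-\theta^*)={}&(\mathbb P_Iue-\mathbb Eue)+\mathbb P_I(\widehat u-u)e+\mathbb P_I\widehat u\varepsilon\\
&-\mathbb P_I\widehat ut-(c_I-1)\rho\,\Gamma^{-1/2}P\theta^* .
\end{aligned}
$$
We bound the expected squared norms of the five terms on $\mathcal E$.

1. The first is at most $C\,\mathbb E(\ell e^2)/n\le Cb/\tau$.
2. The second is at most $C\,\mathbb E\{\min(1,\Delta_n/\tau)\|e\|_n^2\}$, to which (8) applies.
3. Conditioning on $\mathcal X$ bounds the third by $Cn^{-1}\mathbb E\,\mathbb P_I\|\widehat u\|^2\le CD_n/n$.
4. By (9), the fourth is at most $3\,\mathbb E\|t\|_I^2$, to which (7) applies.
5. Since $P\Gamma^{-1}P\preceq P/\rho$, the fifth is at most $(\bar c-1)^2\rho\operatorname{pen}(g^*)$.

Hence $\mathbb E\,1_{\mathcal E}\|\Gamma^{1/2}(\widehat\theta_I-\theta^*)\|^2\le C\pi_m$. At any observation $i$, the prediction minus $g_i^*$ equals $\widehat u_i^T\Gamma^{1/2}(\widehat\theta_I-\theta^*)+t_i$. Applying (7) and (9) on each fold proves both error bounds on $\mathcal E$.

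*Step 4: the full fit on $\mathcal E^c$.* Let $\mathbf H$ be the hat matrix, so that $\widehat\mu-g^*=(\mathbf H\mu-\mu)+e+\mathbf H\varepsilon$. Comparison with $\theta^*$ in (3), with response $\mu$, gives
$$
\|\mathbf H\mu-\mu\|_n^2\le\|e-t\|_n^2+b .
$$
Apply Lemma 2 to the empirical measure of the estimated regressors, adding a vanishing ridge if the matrix is singular. It gives $\operatorname{tr}\mathbf H^2\le\operatorname{tr}\mathbf H\le CD_n$, so $\mathbb E\|\mathbf H\varepsilon\|_n^2\le CD_n/n$. The proof is completed by (7) and by (8) with $\zeta=1_{\mathcal E^c}$. ∎

### S2 Proof of Theorem 1

The identity $b_m=\mathbb E(\mu e_m)$ limits how far the residuals can cancel:
$$
\sum_m\omega_mb_m=\mathbb E\{\mu\,e(\omega)\}\le CR^*(\omega)^{1/2}.
$$
Since $R^*(\omega)\ge\eta_n/n$, it follows that
$$
\sum_m\omega_m\pi_m\le C\gamma_nR^*(\omega)\qquad\text{for all }\omega\in\mathcal W. \tag{10}
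$$
Also, $\eta_n\le Cn$ and $\gamma_n\to0$ force $\tau_n\to\infty$, so $\Pr(\mathcal E)\to1$.

Put $d_m=\widehat\mu_m-g_m^*$ and $\check d_m=\check\mu_m-g_m^*$. Convexity, Lemma 3 and (10) give, uniformly in $\omega$,
$$
\mathbb E\|d(\omega)\|_n^2\le C\gamma_nR^*(\omega),\qquad \|d(\omega)\|_n^2+\|\check d(\omega)\|_n^2=O_p(\gamma_n)R^*(\omega). \tag{11}
$$
The first bound and the triangle inequality prove the assertion for $\overline R$.

The functions $F=e(\omega)/R^*(\omega)^{1/2}$ form a compact set whose span has dimension at most $M$. They satisfy $\mathbb EF^2=1$ and, by Lemma 3 and (10), $\|F\|_\infty^2\le Cn\gamma_n$. As in Auerbach's lemma, choose from this set a basis $(F_j)$ of the span with maximal absolute determinant. By Cramer's rule, every $F$ in the set has coefficients in $[-1,1]$.

Chebyshev's inequality applied to $\langle F_j,F_l\rangle_n$ and $\langle F_j,\varepsilon\rangle_n$ now gives, uniformly in $\omega$,
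$$
\|e(\omega)\|_n^2=R^*(\omega)\{1+O_p(\gamma_n^{1/2})\},\qquad \langle\varepsilon,e(\omega)\rangle_n=O_p(\eta_n^{-1/2})R^*(\omega). \tag{12}
$$
Together with (11), this proves the assertion for $L$.

On each fold, $\check d_m$ is determined by $\mathcal X$ and the errors in the other folds. Conditioning on these, one fold at a time, gives
$$
\langle\varepsilon,\check d_m\rangle_n=O_p\{(\pi_m/n)^{1/2}\}. \tag{13}
$$
By (10), $\langle\varepsilon,\check d(\omega)\rangle_n=O_p(\eta_n^{-1/2})R^*(\omega)$ uniformly. Finally, $\eta_n^{-1}\le\gamma_n$ and
$$
CV(\omega)-\|\varepsilon\|_n^2=\|e(\omega)-\check d(\omega)\|_n^2+2\langle\varepsilon,e(\omega)-\check d(\omega)\rangle_n .
$$
This proves the assertion for $CV$. Hence $R^*(\widehat\omega)/\inf R^*\to1$ in probability, which gives (5). Since $r-\overline R$ is a nonnegative constant, (4) follows. ∎

### S3 Proofs of Theorem 2, Remark 1 and Corollary 1

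By orthogonality of the residuals to all the regressors of the respective candidates,
$$
g_1^*=\frac{X_1}{1+a^2},\qquad g_2^*=\frac{X_2}{1+a^2},\qquad g_3^*=\frac{X_4}{1+2a^2}.
$$
These have zero penalty, and
$$
e_1=\frac{a^2T-aV}{1+a^2},\qquad e_2=\frac{a^2T+aV}{1+a^2},\qquad e_3=\frac{2a^2T+aV-aW}{1+2a^2}.
$$
The coefficient of $T$ in $e(\omega)$ is at least $a^2/(1+a^2)$. Thus $\inf R^*=a^4/(1+a^2)^2$, attained at $\omega^0=(1/2,1/2,0)$.

Put $\kappa=1+\tau_n$. In both parts of the theorem,
$$
D_n/n=o(a^2/\kappa). \tag{14}
$$
In part (b) this holds because $D_n/n=o(a^4)$ and $a^2\tau_n=O(1)$. Below, $I$ is any union of folds, and remainders of vectors are measured in $\|\cdot\|_I$.

*Step 1: the score error.* We use the following result of Dauxois et al. (1982). If $\mathbb E\|U\|^4<\infty$ and $\lambda_1$ is simple, then $\widehat\lambda_1-\lambda_1=O_p(n^{-1/2})$, and $\sqrt n(\widehat\psi_1-\psi_1)$ has a Gaussian limit in $L^2$. For Gaussian $U$, its coordinates along $\psi_k$, $k\ge2$, are independent and centred, with variances $\lambda_1\lambda_k/(\lambda_1-\lambda_k)^2$.

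Let $y_n=\sqrt n(\widehat\lambda_1^{-1/2}\widehat\psi_1-\lambda_1^{-1/2}\psi_1)$ and $G_{nk}=\lambda_k^{1/2}\langle y_n,\psi_k\rangle$. Then
$$
\sqrt n(\widehat z_1-z_1)=G_{n0}+\sum_{k\ge1}G_{nk}z_k .
$$
Here $\|y_n\|$, $G_{n0}$ and $G_{n1}$ are $O_p(1)$, and $(G_{nk})_{k\ge2}\xrightarrow{d}(G_k)_{k\ge2}$ in $\ell^2$. Since $\Phi^2$ has a bounded second derivative,
$$
\sqrt n(\widehat\xi_1^2-\xi_1^2)=\chi(z_1)(G_{n0}+G_{n1}z_1)+\Xi+o_p(1),\qquad \Xi=\chi(z_1)\langle U^\perp,y_n\rangle, \tag{15}
$$
where $U^\perp=U-\lambda_1^{1/2}z_1\psi_1$.

Define $A_n,B_n,K_n,\Lambda_n$ as in Section 3, with $G_{nk}$ in place of $G_k$. The law of large numbers in Hilbert space holds uniformly over bounded values of $y_n$. Since $\mathbb E\chi(z_1)\,\mathbb E|z_2|=1/(\sqrt2\pi)$, it gives
$$
\langle\Xi,V\rangle_I=A_n+o_p(1),\qquad \|\Xi\|_I^2=B_n+o_p(1),\qquad |\langle\Xi,T\rangle_I|+|\langle\Xi,W\rangle_I|=o_p(1). \tag{16}
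$$
The Cauchy–Schwarz inequality gives $A^2\le B$, so $K\ge B/2>0$ almost surely.

*Step 2: the spline part.* For $F\in\mathcal S_n$, let $N(F)^2=\|F\|_2^2+\rho\|F''\|_2^2$. Rescaling each cubic piece gives $\|F\|_\infty\le CJ_n^{1/2}\|F\|_2$ and $\|F'\|_\infty\le CJ_n^{3/2}\|F\|_2$. The Sobolev inequality on intervals of length $l\le1$ gives $\|F'\|_\infty\le C(l^{1/2}\|F''\|_2+l^{-3/2}\|F\|_2)$. Taking $l=\rho^{1/4}$, we obtain
$$
(\kappa/n)^{1/2}\|F'\|_\infty\le C\{(J_n^3/n)^{1/2}+\rho^{1/8}\}N(F)=o(1)N(F). \tag{17}
$$

Let $\mathbf w(x)$ be the vector of an $N$-orthonormal basis of $\mathcal S_n$. Then $\|\mathbf w(x)\|^2\le CJ_n$. Since $\xi_1$ is uniform, Lemma 2 gives $\mathbb E\|\mathbf w(\xi_1)\|^2\le CD_n$. The empirical Gram matrix of $\mathbf w(\xi_1)$ therefore has mean squared Hilbert–Schmidt error at most $CJ_nD_n/n\to0$. By (17),
$$
\mathbb P_I\|\mathbf w(\widehat\xi_1)-\mathbf w(\xi_1)\|^2=o_p(1/\kappa).
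$$
The variables $T,V,W,U^\perp$ are centred and independent of $\xi_1$. Second moment bounds now give, uniformly over $N(F)\le1$,
$$
\begin{aligned}
&\|F(\widehat\xi_1)\|_I^2=\|F\|_2^2+o_p(1),\qquad \langle F(\widehat\xi_1),\Xi\rangle_I=o_p(1),\\
&\langle F(\widehat\xi_1),\varepsilon\rangle_I=O_p\{(D_n/n)^{1/2}\},\\
&\langle F(\widehat\xi_1),S\rangle_I=O_p\{(D_n/n)^{1/2}\}+o_p(\kappa^{-1/2}),\qquad S\in\{T,V,W\}.
\end{aligned} \tag{18}
$$

Since $J_n\to\infty$ and $\rho\to0$, every fixed function in $L^2[0,1]$ is the $L^2$ limit of splines $F_n\in\mathcal S_n$ with $\rho\|F_n''\|_2^2\to0$. Apply this to $\chi(z)$ and $z\chi(z)$, regarded as functions of $\Phi(z)$. We obtain an $\mathcal X$-measurable spline $F_0$ with
$$
F_0(\widehat\xi_1)=\chi(z_1)(G_{n0}+G_{n1}z_1)+o_p(1),\qquad \rho\|F_0''\|_2^2=o_p(1).
$$

*Step 3: the fits.* Write the first candidate as $g_1^*+\beta X_1+\beta_3X_3+f(\widehat\xi_1)$, with the intercept included in $f$. Change variables from $(\beta_3,f)$ to $(t,F)\in\mathbb R\times\mathcal S_n$ by
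$$
\beta_3=t(n/\kappa)^{1/2},\qquad f(x)=F(x)+t\kappa^{-1/2}\{F_0(x)-\sqrt n\,x^2\}.
$$
By (15), the candidate becomes $g_1^*+\beta X_1+tZ+F(\widehat\xi_1)$, where
$$
Z=\kappa^{-1/2}\{\sqrt n\,\delta W-\Xi+o_p(1)\}.
$$
Since $|\int F''|\le2\|F'\|_\infty$, (17) gives
$$
\rho\|f''\|_2^2=\rho\|F''\|_2^2+4t^2\tau_n/\kappa+o_p(1)\{t^2+N(F)^2\}.
$$
By (18), the quadratic part of the objective (3) is therefore
$$
\|\beta X_1+tZ\|_I^2+4c_It^2\tau_n/\kappa+\|F\|_2^2+c_I\rho\|F''\|_2^2+o_p(1)\{\beta^2+t^2+N(F)^2\}.
$$
Its linear part is $-2\langle e_1+\varepsilon,\ \beta X_1+tZ+F(\widehat\xi_1)\rangle_I$. By (14), (16) and (18), this equals
$$
-2a\kappa^{-1/2}\Big[\frac{A_nt}{1+a^2}+o_p(1)\{|\beta|+|t|+N(F)\}\Big].
$$
Up to $o_p(1)(\beta^2+t^2)$, the $(\beta,t)$ block of the quadratic part is
$$
\begin{cases}2\beta^2-2A_n\beta t\kappa^{-1/2}+(B_n+4c_I\tau_0)t^2/\kappa&\text{in part (a)},\\ \beta^2+4(1+c_I)t^2&\text{in part (b)}.\end{cases}
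$$
In both cases the full quadratic form has an inverse of norm $O_p(1)$. Solving the normal equations gives $N(F)=o_p(a\kappa^{-1/2})$. It also shows that the fit from $I$, evaluated on any fold, is
$$
g_1^*-\frac{A_n(\Xi-A_nX_1/2)}{2(K_n+4c_I\tau_0)}+o_p(1)\qquad\text{in part (a)}, \tag{19}
$$
$$
g_1^*+\frac{s_nA_n}{2(1+c_I)}\,W+o_p(s_n)\qquad\text{in part (b)}. \tag{20}
$$
The same argument without the coordinate $t$ shows that the other fits are $g_m^*+o_p(a\kappa^{-1/2})$.

*Step 4: part (a).* Here $e_1=X_2/2$ and $e_2=X_1/2$ are orthogonal, and each has second moment $1/2$. Up to $o_p(1)$, the vector $\Xi-A_nX_1/2$ has squared norm $K_n$, is orthogonal to $e_2$, and has inner product $-A_n/2$ with $e_1$. Thus (19) gives, uniformly in $\omega$,
$$
\begin{aligned}
L(\omega)&=\omega_1^2\Lambda_n(\tau_0)+\omega_2^2/2+o_p(1),\\
CV(\omega)-\|\varepsilon\|_n^2&=\omega_1^2\Lambda_n(\bar c\tau_0)+\omega_2^2/2+o_p(1).
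\end{aligned}
$$
Since $0\le\Lambda_n\le1/2$, the stated limit of $\widehat\omega_1$ follows.

The bound $L\le C(1+\|\varepsilon\|_n^2)$ gives uniform integrability. Hence $r(\omega)$ converges uniformly to $\sigma^2+\omega_1^2\,\mathbb E\Lambda(\tau_0)+\omega_2^2/2$, which has a unique minimizer. Given $(G_k)_{k\ge3}$, the variable $\Lambda(\bar c\tau_0)$ is a nonconstant rational function of $G_2$. It therefore has no atoms, and the limit of $\widehat\omega$ differs from that minimizer almost surely.

Finally, $\Lambda$ is almost surely strictly increasing on $[0,\infty)$. If $\bar c\tau_0>\tau_0$, the limits of $L$ and $CV$ have different minimizers. This proves the last assertion of part (a).

*Step 5: part (b).* Let $\vartheta=\lim a^2\tau_n$, which is finite and equals $\lim\eta_n/(ns_n^2)$. Put
$$
w_1=\frac{\omega_1}{1+a^2},\qquad w_2=\frac{\omega_2}{1+a^2},\qquad w_3=\frac{\omega_3}{1+2a^2},
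$$
$$
\bar w=w_1+w_2+2w_3,\qquad x=\sqrt{\tau_n}(w_2+w_3-w_1),\qquad y=\sqrt{\tau_n}\,w_3\ge0 .
$$
Then $e(\omega)/s_n=a\sqrt{\tau_n}\,\bar wT+xV-yW$. Every bounded subset of $\mathbb R\times[0,\infty)$ eventually lies in the range of $(x,y)$. On such a subset, $\omega\to\omega^0$ and $\bar w\to1$ uniformly.

By (20), uniformly over $\mathcal W$,
$$
L(\omega)/s_n^2=\vartheta\bar w^2+x^2+(y+\omega_1A_n/4)^2+o_p(1)(1+x^2+y^2).
$$
The same expansion holds for $\{CV(\omega)-\|\varepsilon\|_n^2\}/s_n^2$, with $A_n/(2+2\bar c)$ in place of $A_n/4$. Its cross terms with $\varepsilon$ are negligible. Indeed, $ns_n^2\to\infty$, the inner products of $\varepsilon$ with $T,V,W$ are $O_p(n^{-1/2})$, and (13), which uses only Lemma 3 and $\tau_n\to\infty$, holds with $\pi_m=O(s_n^2)$.

Comparison with $\omega^0$ shows that both minimizers have $(x,y)=O_p(1)$. Minimizing over $x\in\mathbb R$ and $y\ge0$ gives
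$$
\frac{\inf L}{s_n^2}=\vartheta+\frac{(A_n)_+^2}{64}+o_p(1),\qquad x(\widehat\omega)=o_p(1),\qquad y(\widehat\omega)=\frac{(A_n)_-}{4(1+\bar c)}+o_p(1).
$$
This proves the first limit.

Lemma 3 gives $\mathbb E\|d_m\|_n^2=O(s_n^2)$. For $S\in\{T,V,W\}$, the variable $\langle S,d_m\rangle_n/s_n$ is therefore bounded in $L^2$. By Step 3 it has a centred limit law, so its mean tends to zero. Hence
$$
\overline R(\omega)/s_n^2=\vartheta\bar w^2+x^2+y^2+k_n(\omega)+o(1)(1+|x|+y),
$$
where $k_n(\omega)=\mathbb E\|d(\omega)\|_n^2/s_n^2$ is a quadratic form with bounded coefficients. For bounded $(x,y)$ we have $k_n(\omega)=k_n(\omega^0)+o(1)$. It follows that
$$
\inf\overline R/s_n^2=\vartheta+k_n(\omega^0)+o(1)=O(1),\qquad \{\overline R(\widehat\omega)-\inf\overline R\}/s_n^2=y(\widehat\omega)^2+o_p(1).
$$
This proves the second limit. ∎

**Verification of Remark 1.** Condition 1 of LZ holds for Gaussian curves with $\lambda_k=k^{-3/2}$. Their Condition 2 holds with smoothness $s=4$, because $f_k=0$ and $n^{1/8}\ll J_n\ll n^{1/3}$. Their Condition 3 holds because $\mu$, $\mathbf X$ and the B-splines are bounded. Their Condition 4 holds with knot spacing $h\asymp1/J_n$, because their empirical version of $\eta_n/n$ tends to $1/4$.

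It remains to check convergence of the true-score estimators. The first fit is $\beta_1X_1+F(\xi_1)$, where $F(x)=f(x)+\beta_3x^2$. Its hat matrix reproduces $g_1^*=X_1/2$ and is a contraction on the column space. The projection of $e_1+\varepsilon$ onto that space has norm $O_p\{(J_n/n)^{1/2}\}$. Hence
$$
|\beta_1-1/2|+\|F\|_2=O_p\{(J_n/n)^{1/2}\}.
$$
Minimizing the penalty for given $F$ yields $\beta_3=\frac12\int F''=O_p(J_n^2/\sqrt n)$. The B-spline coefficients of $f$ therefore have Euclidean norm at most $CJ_n^{1/2}\|f\|_2=O_p(J_n^{5/2}/\sqrt n)=o_p(1)$. The second candidate is treated in the same way, without $\beta_3$.

For the last sentence of the remark, note that the proof of Theorem 2 uses the estimated scores only through Condition 1 and (15). ∎

**Proof of Corollary 1.** If $\tau_n\not\to\infty$, apply Theorem 2(a) along a subsequence on which $\tau_n$ converges.

If $\tau_n\to\infty$, the first two terms of $\gamma_n$ tend to zero. Let $b^\circ$ be the infimum of $\mathbb E(\mu-g)^2$ over functions of the form of candidate $m$ with arbitrary $C^2$ components. Such components are $C^2$ limits of splines, and $\rho\to0$, so $\limsup b_m\le b^\circ$. Since $\mathbb Ee_m^2\ge b^\circ$, we get $\rho\operatorname{pen}(g_m^*)\to0$. The third term of $\gamma_n$ thus tends to zero, and Theorem 1 applies. ∎

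### S4 Proof of Theorem 3

**Part (a).** The variables $T,V,W$ are orthonormal, and each is orthogonal to every additive function of $(\xi_1,\xi_2)$. Hence, for every $\tau_n$,
$$
g_m^*=\frac{X_m}{1+2a^2},\qquad \frac{\eta_n}n=\frac{4a^4}{(1+2a^2)^2}.
$$
The penalties of the $g_m^*$ vanish, and Theorem 1 gives part (a).

**Part (b).** With probability tending to one, $(\widehat\psi_1,\widehat\psi_2)$ is a rotation of $(\psi_1,\psi_2)$ through a small angle $\varphi_n$. By the delta method and $\operatorname{var}(z_1z_2)>0$, $\sqrt n\varphi_n$ has a nondegenerate normal limit. Thus $1/\sin2\varphi_n=O_p(\sqrt n)$.

In the coordinates $y_k=\langle U,\widehat\psi_k\rangle$, the identity $z_1^2+z_2^2=2$ reads
$$
p_1y_1^2+p_2y_2^2+(\lambda_2^{-1}-\lambda_1^{-1})\sin(2\varphi_n)\,y_1y_2=2,
$$
with bounded $p_1,p_2$. Solve for $y_1y_2$ and substitute into $V=\sqrt2z_1z_2$, which is a quadratic form in $(y_1,y_2)$ with bounded coefficients. This gives the exact representation
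$$
V_i=P_1(\widehat z_{i1})+P_2(\widehat z_{i2}),\qquad i=1,\dots,n,
$$
where $P_1,P_2$ are quadratics with coefficients of order $O_p(\sqrt n)$.

With probability tending to one, all $|\widehat z_{ik}|\le2$. Extend $\Phi^{-1}$ from $[\Phi(-2),\Phi(2)]$ to a smooth function on $[0,1]$. This function and its square have cubic spline approximants with uniform error $O(J_n^{-4})$ and bounded second derivatives (de Boor 2001). Hence there is an additive spline $f^\circ$ in the estimated scores with
$$
\|V-f^\circ\|_n^2=O_p(nJ_n^{-8})=o_p(1),\qquad \operatorname{pen}(f^\circ)=O_p(n). \tag{21}
$$

Let $\Pi$ be the projection onto the additive splines in the estimated scores. It has rank $O(J_n)$ and depends only on the curves. Therefore $\Pi T$, $\Pi W$ and $\Pi\varepsilon$ are $o_p(1)$ in $\|\cdot\|_n$. By (21), $(\mathbf I-\Pi)X_1=T+aW+o_p(1)$. The unpenalized fit of the first candidate is thus
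$$
\mathbf H_0Y=\frac{T+aW}{1+a^2}+o_p(1). \tag{22}
$$

The function $(X_1-af^\circ)/(1+a^2)$ belongs to that candidate, is within $o_p(1)$ of (22), and has penalty $O_p(n)$. For deterministic $\tau_n\to0$, it follows that
$$
\mathrm{RSS}(\tau_n)\le\mathrm{PRSS}(\tau_n)\le\mathrm{RSS}(0)+o_p(1).
$$
The second terms in (6) are nonnegative. At $\tau=1/n$ they are $O(J_n\log n/n)=o(1)$, because $\mathbf H_\tau$ and $\mathbf K$ have rank $O(J_n)$ and $\|\mathbf K\|\le Cn$. A value $\tau_n$ chosen by GCV or ML therefore satisfies
$$
\mathrm{RSS}(\tau_n)\le\{1+o(1)\}\mathrm{PRSS}(1/n)\le\mathrm{RSS}(0)+o_p(1).
$$
In every case, Pythagoras' theorem gives $\|\mathbf H_{\tau_n}Y-\mathbf H_0Y\|_n^2=\mathrm{RSS}(\tau_n)-\mathrm{RSS}(0)=o_p(1)$. Thus $\widehat\mu_1$ also satisfies (22).

The second fit is $X_2/(1+2a^2)+o_p(1)$. Put $w_1=\omega_1/(1+a^2)$ and $w_2=\omega_2/(1+2a^2)$. Keeping only the $V$ and $W$ coordinates of the residual, we obtain, uniformly in $\omega$,
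$$
L(\omega)+o_p(1)\ge a^2\{w_2^2+(w_2-w_1)^2\}\ge\frac{a^2(w_1+w_2)^2}5\ge\frac{a^2}{5(1+2a^2)^2}.
$$
Dividing by $\eta_n/n$ proves part (b).

**Part (c).** The conditional variance is $\sigma^2/(n\min_f\|V-f\|_n^2)$, where $f$ ranges over the additive splines. With the estimated scores, (21) bounds the denominator by $O_p(n^2J_n^{-8})=o_p(1)$.

With the true scores, the values of $fV$ at the four points $(\pm z_1,\pm z_2)$ sum to zero for every additive $f$. At least one of them is therefore nonpositive. Since $\Pr(|V|\ge1)=1/2$, the set $\{fV\le0,\ |V|\ge1\}$ has probability at least $1/8$. On this set $|V-f|\ge1$.

The functions $fV$ lie in a vector space of dimension $O(J_n)$, so these sets have Vapnik–Chervonenkis dimension $O(J_n)$. The uniform law of large numbers gives $\min_f\|V-f\|_n^2\ge1/8-o_p(1)$, which proves part (c). ∎
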